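\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{claim}{Claim}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\soft}{soft}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\tail}{tail}
\DeclareMathOperator{\Lap}{Lap}
\DeclareMathOperator{\supp}{supp}

\title{Localized Compressive Mechanism:\\ Optimal Private Release of Data with a Sparse Representation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The compressive mechanism of Li, Zhang, Winslett and Yang publishes a database in $\R^n$ under $\epsilon$-differential privacy. If the database is $S$-sparse in a known orthonormal basis, its Euclidean error is $O(S\log(en/S)/\epsilon)$.

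We give a polynomial-time mechanism with error $O(\mu S\log(en/S)/\epsilon)$, where $\mu$ is the largest absolute entry of the basis matrix. For the cosine basis, the Walsh--Hadamard basis and every other basis with $\mu=O(1/\sqrt n)$, this saves a factor of $\sqrt n$ and is optimal up to a constant for all $1\le S\le n$. The same mechanism is optimal for the standard and Haar bases. It needs neither the sparsity nor a bound on the data, and on an arbitrary database it incurs an additional error proportional to that of the best $S$-term approximation. The main step is a private procedure that locates the peaks of a sparse signal from small random sets of its coefficients.
\end{abstract}

\section{Introduction}\label{sec:intro}

{\small\it Everyone has the right to the protection of personal data concerning him or her.}
\begin{flushright}\small Charter of Fundamental Rights of the European Union\end{flushright}

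Hospitals, network operators and statistical offices hold long vectors of measurements about people. They would often like to publish such a vector once and let others analyze it freely. Differential privacy \cite{DMNS} makes this safe, at a price in accuracy. Independent noise on each of $n$ entries gives Euclidean error of order $\sqrt n/\epsilon$, and for unstructured data nothing better is possible.

Many data sets do have structure: a few wavelet or cosine coefficients describe them well. Li, Zhang, Winslett and Yang \cite{LZWY} exploited this in their \emph{compressive mechanism}, which perturbs a random projection of the data and then runs sparse recovery. Their main theorem gives error $O(\log(n)/\epsilon)$ at constant sparsity, and their argument gives $O(S\log(en/S)/\epsilon)$ at sparsity $S$. They asked for the least possible error and conjectured a lower bound of $\Omega(\log(n)/\epsilon)$.

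Their bound is the same for every basis, but the difficulty of the problem is not. For the standard and Haar bases, it turns out to be enough to add noise to every entry and keep the largest coefficients. The hard case is a basis of spread-out vectors, such as the cosine basis used in the experiments of \cite{LZWY}. One person then affects each coefficient by only $O(1/\sqrt n)$, yet may affect all of them at once. Selecting the large coefficients one by one loses a factor of $\sqrt S$ against the lower bound. Direct use of the recent optimal mechanisms for general query release \cite{Fit,Zou} loses between $\log n$ and $\log^2 n$, and more when the basis is less flat.

We remove these losses. Let $\Psi$ be the basis, $\mu$ its largest absolute entry, $x=\Psi^\top D$ the coefficients of the database $D$, and $x_S$ their best $S$-term approximation. Our \emph{localized compressive mechanism} is $\epsilon$-differentially private, runs in polynomial time, and with probability $0.99$ returns $D^*$ with
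\[
\|D^*-D\|_2\le C\min_{1\le S\le n}\Big\{\|x-x_S\|_2+\frac{\min\{\mu S,\sqrt S\}\,\ln(en/S)}{\epsilon}\Big\},
\]
where $C$ is an absolute constant. Together with packing arguments, this shows that the optimal error on $S$-sparse data is $\Theta(S\ln(en/S)/(\epsilon\sqrt n))$ whenever $\mu=O(1/\sqrt n)$. To our knowledge this rate was not known to be attainable, even with unlimited computation.

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:prelim} collects standard tools. Section~\ref{sec:def} states the problem and compares the available bounds. Section~\ref{sec:mech} describes and analyzes the mechanism, Section~\ref{sec:lower} gives the lower bounds, and Section~\ref{sec:concl} lists what remains open. All proofs are in the appendix.

\section{Related Work}\label{sec:related}

We draw on two lines of research.

\subsection{Differential Privacy}

Rastogi and Nath \cite{RN} perturb the lowest Fourier coefficients of a time series, and \'Acs, Castelluccia and Chen \cite{ACC} choose the number of retained coefficients privately. When the positions of the large coefficients are unknown, one can use private top-$S$ selection \cite{BLST}. Ghazi et al.\ \cite{GGKKM} give nearly tight bounds for the mean of vectors that are sparse in the standard basis, and also use compressive sensing. Our lower bounds follow the packing method of Hardt and Talwar \cite{HT}.

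For arbitrary bounded linear queries under pure privacy, Nikolov \cite{Nik} obtained the optimal average error by random projection. Fitzsimons \cite{Fit} obtained the conjectured square-root rate for the maximum error, and Zou \cite{Zou} achieved that rate in polynomial time. These are the strongest general tools we know for our problem, and Section~\ref{sec:def} compares against them.

The closest work in technique is the \emph{sketch-and-decode} framework of Chen, Sridharan and Steurer \cite{CSS}. It runs the exponential mechanism on a low-dimensional linear sketch of a convex relaxation and decodes publicly. Our basic probe has this form. Sketching reduces the dimension that the exponential mechanism pays for, but leaves the sensitivity of its score unchanged, and here that sensitivity is too large by a factor of $\sqrt S$. Our contribution is the localization procedure that removes this factor at constant overhead. Multiscale mechanisms appear earlier in \cite{BBNS}, and successively smaller clipping regions in \cite{BDKU}.

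\subsection{Compressive Sensing}

We use the restricted isometry property \cite{CT} of random sign matrices \cite{BDDW}, together with soft and hard thresholding \cite{DJ}. Our outer loop is iterative hard thresholding \cite{BD}, of which Cai, Wang and Zhang \cite{CWZ} gave a private version for regression. Approximating a sparse combination of bounded functions by a random subsample of its terms is Maurey's empirical method. It is applied at many scales in proofs of the restricted isometry property for Fourier matrices \cite{RV,HR}, and those proofs suggested our sequence of sampling rates.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

The letter $C$ denotes absolute constants that may change from line to line. Throughout, $0<\epsilon\le1$ and $\Psi$ is a public $n\times n$ orthogonal matrix. Its \emph{coherence} is $\mu=\max_{a,j}|\Psi_{aj}|\in[n^{-1/2},1]$. We call $\Psi$ \emph{flat} if $\mu=O(1/\sqrt n)$. The cosine basis has $\mu\le\sqrt{2/n}$.

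For a vector $x$, let $|x|_{(j)}$ be its $j$-th largest absolute entry. The vector $x_S$ keeps the $S$ entries of largest magnitude, and $\tail_S(x)=\|x-x_S\|_2$. For a set $J$, the vector $x|_J$ keeps the entries in $J$. The map $\clip_\tau$ is the projection onto $[-\tau,\tau]^n$, and $\soft_\tau(h)=h-\clip_\tau(h)$. The distance from $h$ to this cube is $d_\tau(h)=\|\soft_\tau(h)\|_2$. It is convex and $1$-Lipschitz in $h$, nonincreasing in $\tau$, and satisfies
\begin{equation}\label{eq:subadd}
d_{\tau+\tau'}(h+h')\le d_\tau(h)+d_{\tau'}(h').
\end{equation}
Finally, put $L_S=\ln(en/S)$ and
\[
\rho_1(S)=\mu SL_S,\qquad \rho_2(S)=\sqrt{SL_S}+\mu\sqrt S\,L_S,\qquad \rho(S)=\min\{\rho_1(S),\rho_2(S)\}.
\]
Note that $\rho_2(S)\le2\sqrt S\,L_S$.

\subsection{Compressive Sensing}

Let $t\ge1$ be an integer. If $t<n$, a \emph{sketch of order $t$} is an $m\times n$ matrix $\Phi$ of independent uniform $\pm1/\sqrt m$ entries, where $m=\lceil Ct\ln(en/t)\rceil$ and $C$ is large enough. If $t\ge n$, it is the identity matrix and $m=n$. In both cases $m\le Ct\ln(e+n/t)$. By \cite{BDDW}, with probability at least $1-e^{-t}$ all $t$-sparse $h$ satisfy $\frac12\|h\|_2\le\|\Phi h\|_2\le2\|h\|_2$. The three lemmas of this section are standard, and Appendix~\ref{app:prelim} recalls their proofs.

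\begin{lemma}\label{lem:sketch}
With probability at least $1-e^{-t}$, a sketch of order $t$ satisfies
\begin{equation}\label{eq:sketch}
\|h\|_2\le2\|\Phi h\|_2+5\|h\|_1/\sqrt t\qquad\text{for all }h\in\R^n.
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:hard}
For all $x,h\in\R^n$, $\|(x+h)_S-x\|_2\le\tail_S(x)+3\|h_S\|_2$.
\end{lemma}

\subsection{Differential Privacy}

As in \cite{LZWY}, databases are vectors in $\R^n$, and $D,D'$ are neighbors if $\|D-D'\|_1\le1$.

\begin{definition}[\cite{DMNS}]
A mechanism $\mathcal K$ is $\epsilon$-differentially private if $\Pr[\mathcal K(D)\in E]\le e^\epsilon\Pr[\mathcal K(D')\in E]$ for all neighbors $D,D'$ and all measurable $E$.
\end{definition}

For arbitrary $D,D'$ the inequality then holds with the factor $e^{\epsilon(\|D-D'\|_1+1)}$, which is called group privacy. Privacy parameters add under adaptive composition. We also use the following mechanisms; see \cite{DR}.

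\emph{Laplacian mechanism:} Adding independent Laplace noise $\Lap(1/\epsilon)$ to each entry of $D$ is $\epsilon$-differentially private.

\emph{Above-threshold mechanism:} Consider a sequence of queries of sensitivity $\Delta$ with public thresholds. Add one common $\Lap(2\Delta/\epsilon)$ variable to the thresholds and independent $\Lap(4\Delta/\epsilon)$ variables to the queries. Reporting the first noisy query to reach its noisy threshold is $\epsilon$-differentially private.

\emph{Exponential mechanism} \cite{MT}: If $\sup_y|q(y)-q'(y)|\le\Delta$, then the densities proportional to $e^{\beta q}$ and $e^{\beta q'}$ differ pointwise by a factor of at most $e^{2\beta\Delta}$.

\begin{lemma}\label{lem:gibbs}
Let $q:\R^m\to\R$ be concave with $q(y)\to-\infty$ as $\|y\|_2\to\infty$, and let $\beta>0$. If $y$ has density proportional to $e^{\beta q}$, then $\E q(y)\ge\max q-m/\beta$.
\end{lemma}

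\section{Problem Definition}\label{sec:def}

We study the identity query of \cite{LZWY}. The mechanism must be private on all of $\R^n$, and its output $D^*$ must be close to $D$ whenever $D$ has a sparse representation.

\begin{definition}
The optimal error $\mathcal E(\Psi,S,\epsilon)$ is the infimum of all $r>0$ for which some $\epsilon$-differentially private mechanism has $\Pr[\|D^*-D\|_2\le r]\ge0.99$ on every $D$ such that $\Psi^\top D$ has at most $S$ nonzero entries.
\end{definition}

Table~\ref{tab} compares bounds for flat bases. The starred rows are our estimates of what existing methods give when applied directly. They are not stated in the cited papers, and no proof below uses them. For the last of these rows, a residual of Euclidean norm $r$ has $\ell_1$ norm at most $r\sqrt n$, so the rate of \cite{Fit,Zou} estimates each of its coefficients within about $\mu(r\sqrt n/\epsilon)^{1/2}\log n$. Thresholding and repeating makes progress until $r\approx\mu^2\sqrt n\,S\log^2(n)/\epsilon$. This exceeds $\rho_1(S)/\epsilon$ by a factor of $\mu\sqrt n\log^2(n)/L_S$.

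\begin{table}[t]
\centering
\caption{Error $\|D^*-D\|_2$ on data that are $S$-sparse in a flat basis.}\label{tab}
\begin{tabular}{ll}
\hline\hline
Mechanism & Bound\\
\hline
Laplacian mechanism \cite{DMNS} & $O(\sqrt n/\epsilon)$\\
Compressive mechanism \cite{LZWY} & $O(S\log(en/S)/\epsilon)$\\
Laplacian mechanism, then thresholding$^*$ & $O(\sqrt{S\log(en/S)}/\epsilon)$\\
Top-$S$ selection$^*$ \cite{BLST} & $O(S^{3/2}\log(n)/(\epsilon\sqrt n))$\\
Iterated query release$^*$ \cite{Fit,Zou} & $O(S\log^2(n)/(\epsilon\sqrt n))$\\
\hline
Localized compressive mechanism (Theorem~\ref{thm:main}) & $O(S\log(en/S)/(\epsilon\sqrt n))$\\
Any mechanism (Theorem~\ref{thm:lower}) & $\Omega(S\log(en/S)/(\epsilon\sqrt n))$\\
\hline
\end{tabular}
\end{table}

The next example shows the obstacle that the mechanism must overcome.

\begin{example}\label{ex}
Suppose that we look for an $S$-sparse unit vector $u$ with large score $\ip{\Psi u}{D}$. The exponential mechanism loses about $SL_S/\epsilon$ times the sensitivity $\max_u\|\Psi u\|_\infty$. Let $\Psi$ be the Walsh--Hadamard basis, and let $u$ put equal weights on $S$ characters that form a subgroup. Then $\Psi u$ has peaks of height $\mu\sqrt S$ and vanishes elsewhere. Such $u$ cannot be discarded, because $D$ itself may be a multiple of $\Psi u$.
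\end{example}

\section{Localized Compressive Mechanism}\label{sec:mech}

\subsection{Mechanism Design}

The peaks in Example~\ref{ex} are harmless once they are known. If every candidate $\Psi u$ lies in a cube of radius $\tau$ around a public center $c$, we may use the equivalent score $\ip{\Psi u-c}{D}$, whose sensitivity is $\tau$.

High peaks are also cheap to find. Keep each coefficient of $u$ with probability $p$ and divide by $p$. If no coefficient is very large, this changes a typical entry of $\Psi u$ by only $O(\mu/\sqrt p)$, while the sparsity drops to about $pS$. We therefore take $p=2^{-k}$ and let $k$ decrease to $0$. Level $k$ works inside the cube found at level $k+1$ and produces a smaller one. Up to powers of $k+1$, it pays dimension $2^{-k}SL_S$ times sensitivity $2^{k/2}\mu$. These costs add up to $O(\mu SL_S)$.

We now make this precise. A \emph{probe} (Algorithm~\ref{alg:probe}) receives a private vector $v\in\R^n$. Its public parameters are $\lambda,p,\eta\in(0,1]$, a center $c\in\R^n$, an old radius $\tau$, a new radius $\sigma$, and an $m\times n$ sketch $\Phi$. For a set $J$ of coefficients, define
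\begin{align*}
U&=\{u\in\R^n:\ \supp u\subseteq J,\ \|u\|_\infty\le p^{-1/2}\},\\
P(u,y)&=\frac p2\|u\|_2^2+\lambda\|u\|_1+\eta\lambda^2\|u\|_1^2+\eta\,d_\sigma(\Psi u)^2+\frac p\eta\|\Phi u-y\|_2^2,\\
q_v(y)&=\max_{u\in U,\ \|g\|_\infty\le\tau+\sigma}\big\{\ip gv-\|\Psi u-c-g\|_2-P(u,y)\big\}\qquad(y\in\R^m).
\end{align*}
The penalty $P$ is public and jointly convex, so $q_v$ is concave. Since $U$ is compact, $q_v$ tends to $-\infty$ at infinity. The private vector enters only through $\ip gv$, where $g$ is a clipped stand-in for $\Psi u-c$.

\begin{algorithm}[ht]
\caption{\textsc{Probe}}\label{alg:probe}
{\bf Input}: private $v$; public $\lambda,p,\eta,c,\tau,\sigma,\Phi$.\quad {\bf Output}: $\hat u\in\R^n$.
\begin{algorithmic}[1]
\STATE Put each of $1,\dots,n$ in $J$ independently with probability $p$.
\STATE Draw $y\in\R^m$ with density proportional to $\exp(m\,q_v(y)/\eta)$.
\STATE Without using $v$, find and output $\hat u\in U$ with $P(\hat u,y)\le\min_{u\in U}P(u,y)+\eta$.
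\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:shrink} chains probes together to estimate $\soft_\lambda(\Psi^\top v)$. Given $\lambda,\gamma\in(0,1]$, it uses $K=\lfloor\log_2\lambda^{-2}\rfloor$ and
\[
p_k=2^{-k},\quad \eta_k=\frac{\gamma^2}{(k+1)^4},\quad \sigma_k=\frac{\mu}{\sqrt{p_k}}\ln\frac e{p_k\eta_k},\quad t_k=\Big\lceil\frac{p_k}{\lambda^2\eta_k^2}\Big\rceil,\quad N_k=\lceil\eta_k^{-2}\rceil.
\]

\begin{algorithm}[ht]
\caption{\textsc{Shrink}$(v,\lambda,\gamma)$}\label{alg:shrink}
{\bf Input}: private $v$; public $\lambda,\gamma$.\quad {\bf Output}: a vector in the Euclidean unit ball.
\begin{algorithmic}[1]
\STATE Set $c_K=0$.
\FOR{$k=K,K-1,\dots,0$}
\STATE Draw a sketch $\Phi$ of order $t_k$.
\STATE Run $N_k$ independent probes with $(p,\eta,c,\tau,\sigma)=(p_k,\eta_k,c_k,2\sigma_{k+1},\sigma_k)$.
\STATE Let $c_{k-1}$ be the average of $\soft_{\sigma_k}(\Psi\hat u)$ over their outputs $\hat u$.
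\ENDFOR
\STATE Output the projection onto the unit ball of the first $\hat u$ obtained at level $0$.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:main} is the full mechanism. It chooses a sparsity, computes a rough estimate, and repeatedly halves the error by applying \textsc{Shrink} to the rescaled residual. It uses two absolute constants: $\gamma_0$ is chosen small enough, and then $A$ is chosen large enough.

\begin{algorithm}[ht]
\caption{Localized Compressive Mechanism}\label{alg:main}
{\bf Input}: $\epsilon$, $\Psi$, and private $D\in\R^n$ with $x=\Psi^\top D$.\quad {\bf Output}: $D^*\in\R^n$.
\begin{algorithmic}[1]
\STATE Draw $\nu\sim\Lap(8\mu/\epsilon)$ and $\nu_k\sim\Lap(16\mu/\epsilon)$ independently. Let $\hat k$ be the largest integer $k\in[1,\log_2n]$ with $|x|_{(2^k)}+\nu_k\ge2A\,2^{-k/2}\rho(2^k)/\epsilon+\nu$, or $0$ if there is none. Set $\hat S=\min\{n,2^{\hat k+1}\}$.
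\STATE Set $\hat x=(\Psi^\top(D+Z))_{\hat S}$, where $Z$ has independent $\Lap(4/\epsilon)$ entries.
\STATE Put $R=A\rho_2(\hat S)/\epsilon$, $r_i=2^iA\rho_1(\hat S)/\epsilon$ and $\lambda=1/(24\sqrt{\hat S})$.
\FOR{each integer $i\ge0$ with $r_i\le R$, in decreasing order}
\STATE $u\leftarrow\textsc{Shrink}\big((D-\Psi\hat x)/r_i,\ \lambda,\ \gamma_0/(i+1)^2\big)$, and then $\hat x\leftarrow(\hat x+r_iu)_{\hat S}$.
\ENDFOR
\STATE Output $D^*=\Psi\hat x$.
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}

Most of the work goes into the guarantee for \textsc{Shrink}.

\begin{lemma}\label{lem:shrink}
Let $\lambda,\gamma\in(0,1]$.
\begin{enumerate}
\item[(a)] For all $v,v'\in\R^n$, the probabilities that \textsc{Shrink} assigns to an event on inputs $v$ and $v'$ differ by a factor of at most $\exp\big(C\gamma^{-11}\mu\lambda^{-2}\ln(e+n\lambda^2)\,\|v-v'\|_1\big)$.
\item[(b)] If $\|v\|_2\le1$, then $\E\|\textsc{Shrink}(v,\lambda,\gamma)-\soft_\lambda(\Psi^\top v)\|_2^2\le C\gamma$.
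\end{enumerate}
\end{lemma}
\begin{proof}Given in Appendix~\ref{app:shrink}.\end{proof}

Part (a) yields privacy, with a quarter of the budget left over for the implementation.

\begin{lemma}\label{lem:priv}
Algorithm~\ref{alg:main} is $(3\epsilon/4)$-differentially private.
\end{lemma}
\begin{proof}Given in Appendix~\ref{app:priv}.\end{proof}

Part (b) yields accuracy on every database.

\begin{lemma}\label{lem:util}
For every $D\in\R^n$, with probability at least $0.997$ the output of Algorithm~\ref{alg:main} satisfies
\begin{equation}\label{eq:main}
\|D^*-D\|_2\le C\min_{1\le S\le n}\Big\{\tail_S(\Psi^\top D)+\frac1\epsilon\min\big\{\mu SL_S,\ \sqrt{SL_S}+\mu\sqrt S\,L_S\big\}\Big\}.
\end{equation}
\end{lemma}
\begin{proof}Given in Appendix~\ref{app:util}.\end{proof}

For running time we count real arithmetic operations and allow exact scalar uniform, Gaussian and Laplace draws. \emph{Polynomial time} means expected time polynomial in $n$, $\log(2/\epsilon)$ and $\log(2+\|D\|_2)$.

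\begin{lemma}\label{lem:time}
Algorithm~\ref{alg:main} can be modified to run in polynomial time. The modification adds at most $\epsilon/4$ to the privacy parameter, $\mu/\epsilon$ to the error, and $0.002$ to the failure probability.
\end{lemma}
\begin{proof}Given in Appendix~\ref{app:time}.\end{proof}

Since $\mu\le\rho(S)$ for every $S$, the last three lemmas combine to give our main result.

\begin{theorem}\label{thm:main}
For every orthonormal basis $\Psi$ and every $0<\epsilon\le1$ there is a polynomial-time, $\epsilon$-differentially private mechanism that satisfies \eqref{eq:main} with probability at least $0.99$ on every $D\in\R^n$.
\end{theorem}

\subsection{Discussion}

On data that are not exactly sparse, the analysis in \cite{LZWY} gives error $O(\|x-x_S\|_1/\sqrt S+SL_S/\epsilon)$. Put $S'=\min\{2S,n\}$. Then $\tail_{S'}(x)\le\|x-x_S\|_1/\sqrt S$ and $\rho(S')\le2\mu SL_S$. So, up to a constant, the approximation term of Theorem~\ref{thm:main} is never larger than theirs, and the privacy term is smaller by a factor of at least $\max\{1/\mu,\sqrt S\}$.

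For a flat basis the error on exactly sparse data can be far below $1$. This is consistent with privacy: for $S\ll n$, adding $1$ to one entry of such a database creates a tail of norm about $1$. Accordingly, the gain over earlier bounds is largest when the tail is small.

The improvement has costs. Our mechanism reads the data repeatedly, whereas that of \cite{LZWY} takes one linear sketch, and our constants are very large. We make no claim about practical performance.

\section{Lower Bounds}\label{sec:lower}

Two packing arguments in the style of \cite{HT} show that the dependence on the basis in Theorem~\ref{thm:main} is necessary.

\begin{theorem}\label{thm:lower}
Let $1\le S\le n$ and $0<\epsilon\le1$.
\begin{enumerate}
\item[(a)] Suppose that $b\ge S$ of the basis vectors are supported on a common set of $b$ entries. (The choice $b=n$ is always allowed.) Then $\mathcal E(\Psi,S,\epsilon)\ge S\ln(eb/S)/(48\epsilon\sqrt b)$.
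\item[(b)] If at least $n/2$ basis vectors have $\ell_1$ norm at most $\Lambda$, then $\mathcal E(\Psi,S,\epsilon)\ge\sqrt S\,L_S/(C\Lambda\epsilon)$.
\end{enumerate}
\end{theorem}
\begin{proof}Given in Appendix~\ref{app:lower}.\end{proof}

The $n/2$ finest Haar wavelets have $\ell_1$ norm $\sqrt2$. Hence Theorems~\ref{thm:main} and~\ref{thm:lower} determine the optimal error for each basis considered in \cite{LZWY}.

\begin{corollary}
For all $1\le S\le n$ and $0<\epsilon\le1$,
\[
\mathcal E(\Psi,S,\epsilon)=
\begin{cases}
\Theta\big(S\ln(en/S)/(\epsilon\sqrt n)\big)&\text{for flat bases, including cosine and Walsh--Hadamard},\\[2pt]
\Theta\big(\sqrt S\,\ln(en/S)/\epsilon\big)&\text{for the standard and Haar bases}.
\end{cases}
\]
The mechanism of Theorem~\ref{thm:main} attains these rates for all $S$ simultaneously.
\end{corollary}

The upper bound in the first line is the new part; the second line needs only standard tools. At constant $S$, the lower bound $\Omega(\log(n)/\epsilon)$ conjectured in \cite{LZWY} holds for Haar-sparse data and fails for cosine-sparse data.

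The linear dependence on $\mu$ is also sharp at intermediate coherence. Let $b$ divide $n$, and let $\Psi$ be block diagonal with cosine blocks of size $b$. Then $\mu=\Theta(1/\sqrt b)$, and part (a) matches $\rho_1(S)/\epsilon$ whenever $b/S\ge(n/S)^{\Omega(1)}$.

\section{Concluding Remarks}\label{sec:concl}

Locating the peaks of a signal before measuring its coefficients gives a private release of sparse data with optimal error in every flat basis.

We have not determined $\mathcal E(\Psi,S,\epsilon)$ for every individual basis, nor its worst case for every value of $\mu$. Two further questions are whether the rate for flat bases can be reached in nearly linear time, and what the corresponding rate is under continual observation.

\appendix

\section{Proof of Lemma~\ref{lem:shrink}}\label{app:shrink}

\subsection{Part (a)}

Fix $J$ and the public parameters of a probe. Then $|q_v-q_{v'}|\le(\tau+\sigma)\|v-v'\|_1$ everywhere. So the log-ratio of the two densities of $y$ is at most $2(m/\eta)(\tau+\sigma)\|v-v'\|_1$. No other step uses $v$.

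Consider level $k\le K$. Since $p_k\ge\lambda^2$, we have $2^{-k}\lambda^{-2}\le t_k\le2\cdot2^{-k}\lambda^{-2}\eta_k^{-2}$. Therefore
\[
m\le C\,2^{-k}\lambda^{-2}\eta_k^{-2}(k+1)\ln(e+n\lambda^2),\qquad
\tau+\sigma\le C\mu\,2^{k/2}(k+1)/\gamma,\qquad N_k\le2\eta_k^{-2}.
\]
The probes at this level together contribute at most
\[
C\gamma^{-11}(k+1)^{22}\,2^{-k/2}\,\mu\lambda^{-2}\ln(e+n\lambda^2)\,\|v-v'\|_1
\]
to the log-ratio. Summing over $k$ proves (a).

\subsection{Part (b)}

Let $\|v\|_2\le1$, $z=\Psi^\top v$ and $s=\soft_\lambda(z)$. Then $\|s\|_2\le1$ and $\|s\|_1\le\sum_{|z_j|>\lambda}|z_j|\le1/\lambda$. Define
\[
Q(u)=\ip uz-\tfrac12\|u\|_2^2-\lambda\|u\|_1=\sum_jQ_j(u_j).
\]
This function is separable and $1$-strongly concave, and its maximizer is $s$. On the cube $B_p=[-\sqrt p,\sqrt p]^n$ its maximizer is $s^{(p)}=\clip_{\sqrt p}(s)$. Write $M_p=Q(s^{(p)})\ge0$, and note that $s^{(1)}=s$. We measure the quality of a center and a radius by the \emph{deficit}
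\[
\Delta_p(c,\tau)=\min_{u\in B_p}\big\{M_p-Q(u)+2d_\tau(\Psi u-c)\big\}\ \ge0.
\]
We will show that the deficit starts at zero and grows by only $O(\sqrt{\eta_k})$ at level $k$. The first claim handles the change of $p$ between levels.

\begin{claim}\label{cl:box}
If $0<p\le p'\le1$, then $\Delta_{p'}(c,\tau+\mu/\sqrt p)\le\Delta_p(c,\tau)$.
\end{claim}
\begin{proof}
Let $u$ attain $\Delta_p(c,\tau)$, and put $h=s^{(p')}-s^{(p)}$. Since $\|h\|_\infty\le\sqrt{p'}-\sqrt p$, we have $u+h\in B_{p'}$. Also $\|h\|_1\le\sum_{|s_j|>\sqrt p}|s_j|\le1/\sqrt p$, so $\|\Psi h\|_\infty\le\mu/\sqrt p$. By \eqref{eq:subadd},
\[
d_{\tau+\mu/\sqrt p}(\Psi(u+h)-c)\le d_\tau(\Psi u-c).
\]
If $h_j>0$, then $u_j\le\sqrt p=s^{(p)}_j$, and concavity gives
\[
Q_j(u_j+h_j)-Q_j(u_j)\ge Q_j(s^{(p)}_j+h_j)-Q_j(s^{(p)}_j).
\]
The same inequality holds by symmetry if $h_j<0$, and trivially if $h_j=0$. Summing over $j$ gives $M_{p'}-Q(u+h)\le M_p-Q(u)$.
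\end{proof}

In the next two claims, $p,\eta\in(0,1]$, $\sigma=\mu p^{-1/2}\ln(e/(p\eta))$, and $J$ is the random set drawn by a probe.

\begin{claim}\label{cl:fluct}
Let $u\in B_p$ with $\|u\|_2\le3$, and let $\xi=\Psi(p^{-1}u|_J-u)$. Then $\E\,d_\sigma(\xi)^2\le C\eta$.
\end{claim}
\begin{proof}
Put $b=\mu/\sqrt p$. The entry $\xi_a=\sum_j\Psi_{aj}u_j(p^{-1}1_{j\in J}-1)$ is a sum of independent centered terms of magnitude at most $b$. Its variance $V_a$ is at most $p^{-1}\sum_j\Psi_{aj}^2u_j^2$. Thus $V_a\le9b^2$, and $\sum_aV_a\le9/p$ because the columns of $\Psi$ are unit vectors.

From $e^w\le1+w+w^2$ for $|w|\le1$ we get $\E e^{\pm\xi_a/b}\le e^{V_a/b^2}$. Hence $\E\cosh(\xi_a/b)-1\le e^9V_a/b^2$. For $w\ge\theta\ge0$, Taylor's formula at $\theta$ gives $\cosh w-1\ge\frac14e^\theta(w-\theta)^2$. With $\theta=\sigma/b$, this yields
\[
\E(|\xi_a|-\sigma)_+^2\le4e^9e^{-\sigma/b}V_a\le Cp\eta V_a.
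\]
Now sum over $a$.
\end{proof}

\begin{claim}\label{cl:probe}
Suppose that $p\ge\lambda^2$, that $\Phi$ satisfies \eqref{eq:sketch} with $t\ge p/(\lambda\eta)^2$, and that $\Delta:=\Delta_p(c,\tau)\le1$. Let $\hat u$ be the output of a probe and let $\hat P=P(\hat u,y)$. Then, with expectations over $J$ and $y$,
\[
\E\hat P\le C\qquad\text{and}\qquad\E\big[\ip{\hat u}z-\hat P\big]\ge M_p-\Delta-C\sqrt\eta.
\]
\end{claim}
\begin{proof}
\emph{A good candidate exists.} Let $u^\circ$ attain $\Delta$. Then $Q(u^\circ)\ge-1$, so $\frac12\|u^\circ\|_2^2+\lambda\|u^\circ\|_1\le1+\|u^\circ\|_2$. This gives $\|u^\circ\|_2\le3$ and $\lambda\|u^\circ\|_1\le3/2$. Put $w=p^{-1}u^\circ|_J$, which lies in $U$, and $\xi=\Psi(w-u^\circ)$. We have
\[
\E\big[\ip wz-\tfrac p2\|w\|_2^2-\lambda\|w\|_1\big]=Q(u^\circ),\qquad
\lambda^2\,\E\|w\|_1^2\le\lambda^2\|u^\circ\|_1^2+\frac{\lambda^2}p\|u^\circ\|_2^2\le12.
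\]
Also $\E\,d_\sigma(\Psi w)^2\le\E(3+d_\sigma(\xi))^2\le C$ by Claim~\ref{cl:fluct}. Therefore
\begin{equation}\label{eq:witness}
\E\big[\ip wz-P(w,\Phi w)\big]\ge Q(u^\circ)-C\eta.
\end{equation}
In the definition of $q_v(\Phi w)$, take $u=w$ and $g=\clip_{\tau+\sigma}(\Psi w-c)$. Using $\|v\|_2\le1$ and then \eqref{eq:subadd}, we obtain
\begin{align*}
\max q_v+\ip cv&\ge\ip wz-P(w,\Phi w)-2d_{\tau+\sigma}(\Psi w-c)\\
&\ge\ip wz-P(w,\Phi w)-2d_\tau(\Psi u^\circ-c)-2d_\sigma(\xi).
\end{align*}
By \eqref{eq:witness} and Claim~\ref{cl:fluct}, the last line has expectation at least $M_p-\Delta-C\sqrt\eta$.

\emph{The sampled point comes from a good candidate.} Let $(\tilde u,\tilde g)$ attain $q_v(y)$ at the sampled $y$, and put $\tilde P=P(\tilde u,y)$. (The vector $\tilde u$ is unique by strict concavity.) Since $\|v\|_2\le1$, we have $\ip{\tilde g}v-\|\Psi\tilde u-c-\tilde g\|_2\le\ip{\Psi\tilde u-c}v$. Thus $q_v(y)+\ip cv\le\ip{\tilde u}z-\tilde P$. Lemma~\ref{lem:gibbs}, applied conditionally on $J$ with $\beta=m/\eta$, now gives
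\begin{equation}\label{eq:tilde}
\E\big[\ip{\tilde u}z-\tilde P\big]\ge M_p-\Delta-C\sqrt\eta.
\end{equation}
The right side is at least $-C$. Because $\tilde u$ is supported on $J$,
\[
\ip{\tilde u}z\le\frac p4\|\tilde u\|_2^2+\frac1p\|z|_J\|_2^2\le\frac12\tilde P+\frac1p\|z|_J\|_2^2.
\]
As $\E\|z|_J\|_2^2\le p$, it follows that $\E\tilde P\le C$. The choice of $\hat u$ ensures $\hat P\le\tilde P+\eta$, so $\E\hat P\le C$.

\emph{Decoding loses little.} Put $h=\hat u-\tilde u$. By \eqref{eq:sketch}, the bound on $t$, and the third and fifth terms of $P$,
\[
p\|h\|_2^2\le8p\|\Phi h\|_2^2+50\eta^2\lambda^2\|h\|_1^2\le100\eta(\hat P+\tilde P).
\]
Since $h$ is supported on $J$, the Cauchy--Schwarz inequality gives
\[
\E|\ip hz|\le\big(\E\,p\|h\|_2^2\big)^{1/2}\big(\E\|z|_J\|_2^2/p\big)^{1/2}\le C\sqrt\eta.
\]
Combine this with \eqref{eq:tilde} and $\hat P\le\tilde P+\eta$.
\end{proof}

A single output $\hat u$ is far from $s$ when $p$ is small. Its mean, however, is a good candidate, and a few probes suffice to locate the peaks of that mean.

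\begin{claim}\label{cl:avg}
Under the hypotheses of Claim~\ref{cl:probe}, let $c'$ be the average of $\soft_\sigma(\Psi\hat u)$ over $N\ge\eta^{-2}$ independent probes. Then $\E\,\Delta_p(c',\sigma)\le\Delta+C\sqrt\eta$.
\end{claim}
\begin{proof}
Let $\bar u=\E\hat u$. The entry $\hat u_j$ vanishes unless $j\in J$, an event of probability $p$. Hence $|\bar u_j|\le p\cdot p^{-1/2}$, and $\bar u_j^2\le p\,\E\hat u_j^2$ by Cauchy--Schwarz. So $\bar u\in B_p$, and
\[
Q(\bar u)\ge\E\big[\ip{\hat u}z-\tfrac p2\|\hat u\|_2^2-\lambda\|\hat u\|_1\big]\ge\E\big[\ip{\hat u}z-\hat P\big]\ge M_p-\Delta-C\sqrt\eta.
\]
Next, $\Psi\bar u-\E c'=\E\clip_\sigma(\Psi\hat u)$ lies in $[-\sigma,\sigma]^n$. Thus $d_\sigma(\Psi\bar u-c')\le\|c'-\E c'\|_2$. By independence,
\[
\E\|c'-\E c'\|_2^2\le\frac{\E\,d_\sigma(\Psi\hat u)^2}N\le\frac{\E\hat P}{\eta N}\le C\eta.
\]
Using $\bar u$ in the definition of $\Delta_p(c',\sigma)$ proves the claim.
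\end{proof}

We can now finish the proof. Let $\delta_k=\min\{1,\Delta_{p_k}(c_k,2\sigma_{k+1})\}$ for $0\le k\le K$. We have $c_K=0$ and $\|\Psi s^{(p_K)}\|_\infty\le\mu\|s\|_1\le\mu/\lambda\le\sigma_{K+1}$, so $\delta_K=0$.

Call the sketch at level $k$ \emph{good} if it satisfies \eqref{eq:sketch} with $t=t_k$. Since $t_k\ge\eta_k^{-2}$, it fails to be good with probability at most $\eta_k$. Let $k\ge1$, and condition on $c_k$ and on the sketch. If the sketch is good and $\delta_k<1$, Claim~\ref{cl:avg} bounds the conditional mean of $\Delta_{p_k}(c_{k-1},\sigma_k)$ by $\delta_k+C\sqrt{\eta_k}$. Moreover $\delta_{k-1}\le\Delta_{p_k}(c_{k-1},\sigma_k)$, by Claim~\ref{cl:box} and $\mu/\sqrt{p_k}\le\sigma_k$. In the remaining cases we use $\delta_{k-1}\le1$. Altogether $\E\delta_{k-1}\le\E\delta_k+C\sqrt{\eta_k}$, and so
\[
\E\delta_0\le C\sum_{k\ge1}\frac\gamma{(k+1)^2}\le C\gamma.
\]

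At level $0$ we have $p=1$, and strong concavity gives
\[
\tfrac12\|\hat u-s\|_2^2\le M_1-Q(\hat u)\le M_1-\ip{\hat u}z+\hat P.
\]
If the sketch is good and $\delta_0<1$, Claim~\ref{cl:probe} bounds the conditional mean of $\|\hat u-s\|_2^2$ by $2\delta_0+C\gamma$. Projection onto the unit ball does not increase the distance to $s$, and leaves a squared distance of at most $4$ in every case. The expected squared error is therefore at most $4\E\delta_0+C\gamma+4\eta_0\le C\gamma$.\qed

\section{Proof of Lemma~\ref{lem:priv}}\label{app:priv}

Neighboring databases satisfy $\|x-x'\|_\infty\le\mu$, so each $|x|_{(j)}$ has sensitivity $\mu$. Step 1 is thus the above-threshold mechanism with parameter $\epsilon/4$, run in order of decreasing $k$. Step 2 is the Laplacian mechanism with parameter $\epsilon/4$.

Given all earlier outputs, the two inputs of \textsc{Shrink} in round $i$ differ by at most $1/r_i$ in $\ell_1$ norm. We have $\mu\lambda^{-2}\ln(e+n\lambda^2)\le C\rho_1(\hat S)$. By Lemma~\ref{lem:shrink}(a), round $i$ has privacy parameter at most $C\gamma_0^{-11}(i+1)^{22}2^{-i}\epsilon/A$. These sum to at most $\epsilon/4$ if $A$ is large enough in terms of $\gamma_0$.\qed

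\section{Proof of Lemma~\ref{lem:util}}\label{app:util}

\emph{Three events.} We first identify three events, each of probability at least $0.999$.

Put $\theta_k=2^{-k/2}\rho(2^k)$. The first event is that $|\nu_k-\nu|\le A\theta_k/\epsilon$ for all $k$ in step 1. Since $\theta_k\ge\mu L_{2^k}$, it fails with probability at most $\sum_k2\exp(-AL_{2^k}/32)$. As $L_{2^k}=1+\ln(n/2^k)$, this is below $0.001$ for large $A$.

Put $W=\Psi^\top Z$. The second event is that $3\|W_{\hat S}\|_2\le R/4$. Each $W_j$ is a combination of independent Laplace variables, with weights of Euclidean norm $1$ and magnitude at most $\mu$. Bernstein's inequality gives $(\E|W_j|^\ell)^{1/\ell}\le C(\sqrt\ell+\mu\ell)/\epsilon$ for $\ell\ge2$. For fixed $S$, take $\ell=2L_S$. By H\"older's and Jensen's inequalities,
\[
\E\|W_S\|_2\le S^{1/2-1/\ell}\,\E\|W\|_\ell\le C\sqrt S\,(n/S)^{1/\ell}(\sqrt\ell+\mu\ell)/\epsilon\le C\rho_2(S)/\epsilon.
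\]
The noise $Z$ is independent of $\hat S$, so Markov's inequality gives the required probability for large $A$.

The third event is that every call to \textsc{Shrink} whose input $v$ has $\|v\|_2\le1$ returns a vector within $1/24$ of $\soft_\lambda(\Psi^\top v)$. By Lemma~\ref{lem:shrink}(b) and Markov's inequality, it fails with probability at most $\sum_iC\gamma_0/(i+1)^2$. This is below $0.001$ for small $\gamma_0$.

Assume from now on that all three events hold.

\emph{The error at the selected sparsity.} Put $T=\tail_{\hat S}(x)$. By Lemma~\ref{lem:hard}, after step 2 we have $\|\hat x-x\|_2\le T+R/4$. If the loop is empty, then $R<r_0$, and this is the final bound. Otherwise the first round has $r_i>R/2$, so it starts with
\begin{equation}\label{eq:inv}
\|\hat x-x\|_2\le T+r_i/2.
\end{equation}

Suppose that round $i$ starts with \eqref{eq:inv} and that $T\le r_i/2$. Then $z=(x-\hat x)/r_i$ has norm at most $1$. We have $\hat x+r_iu=x+h$ with $h=r_i(u-z)$. Since $\|\soft_\lambda(z)-z\|_\infty\le\lambda$,
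\[
\|h_{\hat S}\|_2\le r_i\big(1/24+\lambda\sqrt{\hat S}\big)=r_i/12.
\]
By Lemma~\ref{lem:hard}, the round ends with error at most $T+r_i/4$, which is \eqref{eq:inv} for $i-1$. If $T\le r_i/2$ in every round, the final error is at most $T+r_0/4$, and here $r_0\le R$.

Otherwise, consider the first round with $T>r_i/2$. It starts with error at most $2T$. Any round $j$ moves $\hat x$ by at most $2r_j$, because $\|u\|_2\le1$ and $(\hat x+r_ju)_{\hat S}$ is at least as close to $\hat x+r_ju$ as the $\hat S$-sparse vector $\hat x$ is. The remaining movement is therefore at most $4r_i\le8T$. In all cases,
\begin{equation}\label{eq:hatS}
\|D^*-D\|_2\le10\tail_{\hat S}(x)+A\rho(\hat S)/\epsilon.
\end{equation}

\emph{Comparison with any sparsity $S$.} For $S'\le S$ we have $L_S\le L_{S'}\le L_S(1+\ln(S/S'))$. Hence
\begin{equation}\label{eq:reg}
\frac{S'}S\,\rho(S)\le\rho(S')\le\sqrt{\frac{S'}S}\Big(1+\ln\frac S{S'}\Big)\rho(S).
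\end{equation}

Every $k$ with $\hat k<k\le\log_2n$ failed the test of step 1, so $|x|_{(2^k)}\le3A\theta_k/\epsilon$. The entries of $x$ with rank in $(2^k,2^{k+1}]$ therefore have norm at most $3A\rho(2^k)/\epsilon$. Those blocks with $k>\hat k$ and $2^k<S$ cover all ranks in $(\hat S,S]$. By \eqref{eq:reg},
\[
\tail_{\hat S}(x)\le\tail_S(x)+\frac{3A}\epsilon\sum_{2^k<S}\rho(2^k)\le\tail_S(x)+C\rho(S)/\epsilon.
\]

If $2^{\hat k}\le2S$, then $\hat S\le4S$, and \eqref{eq:reg} gives $\rho(\hat S)\le4\rho(S)$. If $2^{\hat k}>2S$, then $\hat k$ passed the test, so $|x|_{(2^{\hat k})}\ge A\theta_{\hat k}/\epsilon$. In that case
\[
\tail_S(x)\ge\sqrt{2^{\hat k}-S}\;\frac{A\theta_{\hat k}}\epsilon\ge\frac{A\rho(2^{\hat k})}{\sqrt2\,\epsilon}\ge\frac{A\rho(\hat S)}{2\sqrt2\,\epsilon}.
\]
So both terms in \eqref{eq:hatS} are at most $C(\tail_S(x)+\rho(S)/\epsilon)$.\qed

\section{Proof of Lemma~\ref{lem:time}}\label{app:time}

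Since $R/r_0\le2\sqrt n$, there are $O(\log(2n))$ rounds, each with $O(\log(2n))$ levels. Every $1/\eta_k$ is polylogarithmic in $n$, and so is the total number of probes. Every sketch has $m=O(n)$ rows. Step 3 of a probe approximately minimizes an explicit convex function over a box, which the ellipsoid method does in polynomial time. It remains to sample $y$.

\emph{Approximate sampling.} There is a convex function $F$ with
\[
-q_v(y)=\min_{u\in U}\Big\{F(u)+\frac p2\|u\|_2^2+\frac p\eta\|\Phi u-y\|_2^2\Big\}.
\]
This is the Moreau envelope of a convex function, so its gradient is $(2p/\eta)$-Lipschitz. The operator norm of $\Phi$ is at most $\sqrt n$, so $\|y\|_2^2\le2n\|u\|_2^2+2\|\Phi u-y\|_2^2$. Thus the expression in braces remains jointly convex after we subtract $\frac p{4n}\|y\|_2^2$, and $-q_v$ is $\frac p{2n}$-strongly convex. The condition number is at most $4n/\eta$.

We use the following result \cite[Section 3.2]{DCWY}. Let $f$ be strongly convex on $\R^m$, with $L$-Lipschitz gradient and condition number $\kappa$. Start the Metropolized random walk from the Gaussian with covariance $I/L$ centered at the minimizer of $f$. After $\mathrm{poly}(m,\kappa,\log(1/\zeta))$ steps, its law is within total variation distance $\zeta$ of the density proportional to $e^{-f}$.

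We apply this to $f=-mq_v/\eta$. The walk needs only the minimizer and values of $f$. Both are given by convex programs in $(u,g)$ over a box; for the minimizer, set $y=\Phi u$. The ellipsoid method computes them to accuracy $\zeta'$ in time polynomial in $n$ and in the logarithms of $1/\zeta'$ and of the input magnitudes. These errors change the starting law by at most $\sqrt L\,\zeta'$ in total variation, and each acceptance probability by at most $2\zeta'$. So, for any $\zeta$, we can simulate the whole loop within total variation distance $\zeta$, with a running time that is also polynomial in $\log(1/\zeta)$.

\emph{Restoring pure privacy.} We mix with a uniform distribution, as in \cite{BV}. Run steps 1 and 2 exactly, and condition on their outputs $\hat S$ and $\hat x^0$. By the movement bound in Appendix~\ref{app:util}, every run of the loop, exact or simulated, ends within distance $4R\le Cn/\epsilon$ of $\hat x^0$. Round the result to a grid $G$ of mesh $1/(n\epsilon)$ in a cube of radius $Cn/\epsilon$ around $\hat x^0$. This adds error at most $1/(\epsilon\sqrt n)\le\mu/\epsilon$, and $\ln|G|=O(n\ln(2n))$. With probability $\omega=0.001$, replace the result by a uniform point of $G$.

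Take $\zeta=\epsilon\omega/(8|G|)$. With either the exact or the simulated loop, each grid point has probability at least $\omega/|G|$, and the two probabilities differ by at most $\zeta$. Their ratio therefore lies in $[e^{-\epsilon/8},e^{\epsilon/8}]$. Applying this to each of two neighboring databases adds $\epsilon/4$ to the privacy parameter. The failure probability grows by at most $\omega+\zeta\le0.002$.\qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Consider an $\epsilon$-differentially private mechanism that has error at most $r>0$ with probability $0.99$ on every database with an $S$-sparse coefficient vector.

\emph{Part (a).} From the $b$ given basis vectors form $S$ disjoint groups of size $\lfloor b/S\rfloor$. In each group choose one vector and one sign, which allows $a=2\lfloor b/S\rfloor\ge2$ choices. The signed sum of the chosen vectors, divided by $\sqrt S$, is a unit vector. These unit vectors are indexed by words of length $S$ over $a$ letters.

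A Hamming ball of radius $S/8$ contains at most $2^{0.55S}a^{S/8}\le a^{3S/4}$ words, since the binary entropy of $1/8$ is below $0.55$. A greedy choice gives at least $a^{S/4}$ words at pairwise distance more than $S/8$. Their unit vectors are more than $1/2$ apart. Multiply them by $4r$. The resulting databases have $\ell_1$ norm at most $4r\sqrt b$, and the balls of radius $r$ around them and around $0$ are disjoint. Running the mechanism on $0$ and using group privacy, we get
\[
0.01\ge a^{S/4}\cdot0.99\,e^{-\epsilon(4r\sqrt b+1)}.
\]
As $\epsilon\le1<\ln99$, this gives $4\epsilon r\sqrt b\ge(S/4)\ln a$. Finally $a\ge b/S$ and $a^2>e$, so $\ln a\ge\frac13\ln(eb/S)$.

\emph{Part (b).} Put $n'=\lceil n/2\rceil$, $S'=\min\{S,n'\}\ge S/2$ and $g=\lfloor n'/S'\rfloor$. Then $g\ge\max\{1,n/(4S)\}$, so $1+\ln g\ge L_S/3$. Form $S'$ disjoint groups of $g$ basis vectors, all of $\ell_1$ norm at most $\Lambda$. Let $\alpha=(1+\ln g)/(30\Lambda\epsilon)$. The \emph{candidates} of a group are the $30g$ vectors $\ell\alpha\psi$, where $\psi$ belongs to the group and $\ell\in\{1,\dots,30\}$. They are at least $\alpha$ apart.

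Let $D$ be the sum of independent uniform candidates, one from each group. Decode a group by projecting $D^*$ onto its span and taking a nearest candidate. Fix the choices in all groups but one, and let $D_0$ be their sum. Then $\|D-D_0\|_1\le(1+\ln g)/\epsilon$. By group privacy, each decoding outcome is at most $e^2g$ times as likely on $D$ as on $D_0$. Averaging over the $30g$ candidates, the group is decoded correctly with probability at most $e^2/30<1/4$.

By Markov's inequality, with probability at least $1/2$, at least $S'/2$ groups are decoded wrongly. Each of them contributes at least $\alpha^2/4$ to the squared error. So some fixed $D$ has error at least $\alpha\sqrt{S'/8}$ with probability at least $1/2$. Hence $r\ge\alpha\sqrt{S'/8}\ge\sqrt S\,L_S/(C\Lambda\epsilon)$.\qed

\section{More on the Preliminaries}\label{app:prelim}

\begin{proof}[Proof of Lemma~\ref{lem:sketch}]
Split $h$ into blocks $h^0,h^1,\dots$ of $t$ entries in order of decreasing magnitude. Then $\sum_{i\ge1}\|h^i\|_2\le\|h\|_1/\sqrt t$. On the restricted isometry event,
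\[
\|h^0\|_2\le2\|\Phi h^0\|_2\le2\|\Phi h\|_2+4\sum_{i\ge1}\|h^i\|_2.
\]
The triangle inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hard}]
Let $I$ and $I'$ index the $S$ largest entries of $x$ and of $x+h$, respectively. Since $\|(x+h)|_{I\setminus I'}\|_2\le\|(x+h)|_{I'\setminus I}\|_2$, we have $\|x|_{I\setminus I'}\|_2\le\|x|_{I'\setminus I}\|_2+2\|h_S\|_2$. So the part of $x$ outside $I'$ has norm at most $\tail_S(x)+2\|h_S\|_2$. The error inside $I'$ is at most $\|h_S\|_2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gibbs}]
Translate so that $q$ is maximized at $0$, and put $V=\beta(q(0)-q)$. For $0<a<1$, convexity gives $V(ay)\le aV(y)$, so $\int e^{-aV}\le a^{-m}\int e^{-V}$. By Jensen's inequality, $(1-a)\E V\le\ln\E e^{(1-a)V}\le m\ln(1/a)$. Divide by $1-a$ and let $a\to1$.
\end{proof}

\end{document}
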